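# The largest number of alternatives that holistic pair-wise statements can rank under general additive value models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a general additive value model, holistic pair-wise statements can imply further preferences. We determine how much they can imply. If $p$ statements can all hold strictly, they rank at most
$$G_n(p)=\max_{p_1+\dots+p_n=p}\Big[\prod_i(p_i+1)-\prod_i p_i\Big]$$
Pareto-optimal alternatives on $n$ attributes, where the $p_i$ are non-negative integers. The bound is attained if the statements may compare fictitious profiles. If they must compare the alternatives themselves, it is reached with at most 20 additional statements. In the best case, ranking $m$ or more such alternatives without ties therefore takes $m-1$ statements with two attributes, $\sqrt{3m}+O(1)$ with three, and $\log_2m+O(1)$ with sufficiently many. For every fixed $n\ge3$, we also construct problems within $O(\log m)$ statements of the optimum in which no bounded number of statements about the alternatives implies anything beyond transitivity.

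*Keywords:* Multiple criteria analysis; Multi-attribute value theory; Robust ordinal regression; Preference inference; Lower bounds

## 1. Introduction

We study the problem of ranking Pareto-optimal alternatives evaluated on $n\ge2$ attributes. The Decision Maker (DM) has an additive value function and reveals it only through holistic statements $X\succsim Y$. As in UTA$^{GMS}$ (Greco, Mousseau, & Słowiński, 2008), a preference is inferred when every monotone additive function compatible with the statements agrees with it. This can be tested with a Linear Program (LP).

Spliet and Tervonen (2014) characterized inference from one statement and gave sufficient conditions for inference from several. These conditions explained every inference in their experiments, and their analysis cast doubt on whether the model infers enough to be useful by itself. Two questions follow. How much could any inference procedure extract from $p$ statements? And how much of this can simple conditions miss?

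The closest later work is by Belahcene, Labreuche, Maudet, Mousseau, and Ouerdane (2017, 2019). They showed that every inference has an integer certificate, that explanations by preference swaps can be arbitrarily long, and that finding a shortest explanation by cancellation is NP-complete. They also reduced inference to the at most $2np$ evaluations that occur in the statements. Combined with our counting argument, that reduction would give an upper bound of order $p^{n-1}$ for fixed $n$, but neither the exact value nor a bound independent of $n$.

In measurement theory, Fishburn, Pekeč, and Reeds (2002) studied the comparisons that determine an additive order of all subsets of a set. It is classical that additivity is characterized by cancellation conditions (Scott, 1964) and that conditions of bounded order do not suffice (Fishburn, 1997, 2001). These results do not determine how many alternatives a given number of statements can rank.

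In this paper, we find the exact maximum number of pairs that $p$ strictly satisfiable statements on arbitrary profiles can decide (Section 2). We then show that the resulting bound on rankings is sharp within 20 statements when only the alternatives may be compared. For $n\ge3$, nearly extremal problems can have all their non-transitive inferences hidden from simple conditions (Section 3). Section 4 discusses the results.

## 2. Analysis of the number of inferences

A *profile* is a point of $\mathbb R^n$. The alternatives form a finite set $M$ of profiles. It is *Pareto-optimal* if no member is at least as large as another on every attribute. The set $\mathscr U$ consists of the functions
$$u(A)=\sum_{i=1}^n u_i(A_i),\qquad u_i:\mathbb R\to\mathbb R\text{ non-decreasing}.\tag{1}$$
For an interval $I=[x,y]$ on attribute $i$, its *increment* is $u(I)=u_i(y)-u_i(x)$. For a finite set $P$ of statements between distinct profiles, $\mathscr U^P$ contains the $u\in\mathscr U$ with $u(X)\ge u(Y)$ for all $(X\succsim Y)\in P$.

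**Definition 1.** The preference $A\succsim B$ is *inferred* if $u(A)\ge u(B)$ for all $u\in\mathscr U^P$. A pair of distinct alternatives is *decided* if at least one of its two directions is inferred. $P$ *ranks* $M$ if exactly one direction is inferred for every such pair.

**Definition 2.** $P$ is *strict* if some $u\in\mathscr U$ satisfies all its statements strictly. It is *internal* if it compares only members of $M$.

Stated preferences thus count as inferred. Internal statements are the setting of Spliet and Tervonen (2014). Note that an internal $P$ that ranks $M$ is automatically strict: each statement holds strictly for some compatible function, and these functions can be added.

Spliet and Tervonen disprove inferences by constructing step functions. The next lemma develops this idea. A *threshold* $(i,t)$ *separates* two profiles if the unit step $\mathbf 1[x_i\ge t]$ takes different values on them.

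**Lemma 1.** *If $P$ is strict and $|P|\le p$, there are at most $p$ thresholds such that every decided pair of a Pareto-optimal set is separated by one of them.*

**Proof.** Let $u$ satisfy $P$ strictly, and call $(u(X)-u(Y))_{(X\succsim Y)\in P}$ its margin vector. On the finitely many profiles in $P$, the function $u$ is a constant plus a non-negative combination of unit steps. Its margin vector therefore lies in the cone generated by theirs. By Carathéodory's theorem for cones in $\mathbb R^{|P|}$, some non-negative combination $v$ of at most $p$ unit steps has the same margin vector.

Suppose that none of these thresholds separates the alternatives $A$ and $B$, so that $v(A)=v(B)$. By Pareto-optimality, $B_k>A_k$ for some $k$. For small $\varepsilon>0$, the function $v(x)+\varepsilon x_k$ is compatible with $P$ and strictly prefers $B$. By symmetry, another compatible function strictly prefers $A$. □

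For non-negative integers $p_1,\dots,p_n$, let
$$C=\Big\{a\in\prod_i\{0,\dots,p_i\}:\ \min_i a_i=0\Big\},\qquad |C|=\prod_i(p_i+1)-\prod_ip_i.\tag{2}$$

**Definition 3.** $G_n(p)$ is the maximum of $|C|$ subject to $\sum_ip_i=p$, and $g_n(m)$ is the least $p$ with $G_n(p)\ge m$. Furthermore, $T(m,g)$ is the number of pairs lying in different classes when $m$ objects are divided as evenly as possible into $g$ classes.

The size $|C|$ is non-decreasing in each $p_i$. When $p_i+p_j$ and the other entries are fixed, it is also non-decreasing in $p_ip_j$. The maximum is therefore attained when the $p_i$ differ by at most one. In particular,
$$G_2(p)=p+1,\qquad G_3(p)=1+p+\lfloor p^2/3\rfloor,\qquad p+1\le G_n(p)\le2^p,\tag{3}$$
and $G_n(p)=2^p$ for $n>p$. Since $G_n(nq)=(q+1)^n-q^n$ lies between $nq^{n-1}$ and $n(q+1)^{n-1}$,
$$\big|g_n(m)-n(m/n)^{1/(n-1)}\big|\le2n.\tag{4}$$

**Theorem 1.** *Let $n\ge2$, $m\ge1$ and $p\ge0$. A strict set of at most $p$ statements decides at most $T(m,G_n(p))$ pairs among $m$ Pareto-optimal alternatives. Equality holds for some $M$ and some strict, not necessarily internal, $P$. The largest Pareto-optimal set that such statements can rank has exactly $G_n(p)$ members.*

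**Proof.** Let $p_i$ of the thresholds in Lemma 1 lie on attribute $i$, and let $b_i(A)$ count those that are at most $A_i$. Assign to $A$ the class
$$b(A)-\big(\min_i b_i(A)\big)(1,\dots,1)\in C.$$
If $A$ and $B$ have the same class, then $b(A)-b(B)$ is a multiple of $(1,\dots,1)$. A non-zero multiple would make one of them dominate the other. Hence $b(A)=b(B)$, and the pair is undecided. There are at most $G_n(p)$ classes, and even division maximizes the number of pairs in different classes. This proves both upper bounds.

For the converse, choose $p_1,\dots,p_n$ attaining $G_n(p)$. Let $a^1,\dots,a^m$ be any lexicographically non-decreasing sequence in $C$. Write $z(a)$ for the last index at which $a$ is zero, and define
$$A^r_i=\begin{cases}-r,&\text{if } i=z(a^r);\\ a^r_i+r/(2m),&\text{otherwise.}\end{cases}\tag{5}$$

These profiles form a *record sequence*: each is strictly below all its predecessors on one attribute, and strictly above them all on another. Indeed, $A^r$ is below them on attribute $z(a^r)$. If $z(a^r)\ne1$, it is above them on attribute 1. If $z(a^r)=1$, then $a^1,\dots,a^r$ all begin with zero, so their second entries are non-decreasing and $A^r$ is above its predecessors on attribute 2. In particular, the profiles are Pareto-optimal.

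Define the intervals
$$D_{i,t}=[t-\tfrac12,t],\qquad Z_i=[-m,\tfrac12],\qquad R_i=[-m,p_i+\tfrac12]$$
on attribute $i$, where $t=1,\dots,p_i$. Put $J_{ij}=Z_j$ for $j<i$ and $J_{ij}=R_j$ for $j>i$.

Suppose that $s<r$ and that $a^s$ and $a^r$ first differ at index $i$. Let $t=a^r_i$. Then $[A^s_i,A^r_i]$ contains $D_{i,t}$. On an attribute $j<i$, the profile $A^r$ can be worse than $A^s$ only if $j=z(a^r)$, and then both evaluations lie in $Z_j$. Thus, for all $u\in\mathscr U$,
$$u(A^r)-u(A^s)\ge u(D_{i,t})-\sum_{j>i}u(R_j)-\sum_{j<i,\ j=z(a^r)}u(Z_j).\tag{6}$$

Let $X^{i,t}$ have evaluation $t$ on attribute $i$ and $-m$ elsewhere. Let $Y^{i,t}$ have evaluation $t-\frac12$ on attribute $i$ and $\max J_{ij}$ on each $j\ne i$. The $p$ statements $X^{i,t}\succsim Y^{i,t}$ say that
$$u(D_{i,t})-\sum_{j\ne i}u(J_{ij})\ge0.\tag{7}$$
By (6), they decide every pair with $a^r\ne a^s$. They are strict, because the function with
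$$u^*_i(x)=(p+1)^{n-i}\,\big|\{t\in\{1,\dots,p_i\}:t\le x\}\big|\tag{8}$$
makes the left side of (7) at least 1. By (6), this function also excludes the reverse preferences.

Finally, let the elements of $C$ occur in the sequence as evenly as possible. Then $T(m,G_n(p))$ pairs are decided, and for $m=G_n(p)$ the alternatives are ranked. □

**Remark 1.** Allowing indifferences changes the upper bounds at most by replacing $p$ with $2p$, provided that some compatible $u$ is strictly increasing on every attribute. In Lemma 1, every step between consecutive evaluations in $P$ then has positive weight. Keep at most $p$ steps whose margin vectors span those of all steps, and apply Carathéodory's theorem to the rest. For small $\varepsilon$, the effect of $\varepsilon x_k$ on the margins can be cancelled by adjusting the kept weights, which preserves $v(A)=v(B)$. Some assumption is needed, since one weak statement in favour of a dominated fictitious profile can make all attributes but one irrelevant.

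## 3. Analysis of internal statements

The profiles in (7) cannot simply be added to $M$. They can dominate alternatives or be dominated by them, and they would have to be ranked as well. We now remove both obstacles at a cost independent of $n$ and $p$. The construction also controls how complicated the inferences are.

**Definition 4.** A *certificate* for $A\succsim B$ consists of integers $c_0\ge1$ and $c_{XY}\ge0$ such that
$$c_0[u(A)-u(B)]\ge\sum_{(X\succsim Y)\in P}c_{XY}[u(X)-u(Y)],\qquad\forall u\in\mathscr U.\tag{9}$$
Its *length* is $c_0+\sum c_{XY}$.

By Farkas' lemma, a preference is inferred exactly when it has a certificate (Belahcene et al., 2017). Let $\varphi=(1+\sqrt5)/2$.

**Definition 5.** A *cancellation* on $M$ is a non-zero map $\mu:M\to\mathbb Z$ such that $\mu(u):=\sum_A\mu(A)u(A)\ge0$ for all $u\in\mathscr U$. For an integer $\ell\ge1$, the set $M$ is *$\ell$-free* if every cancellation has at least $4\ell$ non-zero entries and satisfies $\sum_A|\mu(A)|\ge2\varphi^\ell$.

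An $\ell$-free set is Pareto-optimal, because dominance gives a cancellation with two non-zero entries.

**Lemma 2.** *Let $M$ be $\ell$-free and $P$ internal. If a preference between distinct alternatives is not in the transitive closure of $P$, then every certificate for it uses at least $2\ell-1$ different statements and has length at least $\varphi^\ell$.*

**Proof.** Move all terms of (9) to the left, and let $\mu$ collect the coefficients of the alternatives. Let $W$ consist of $A$ and all alternatives reachable from it along statements. Then $B\notin W$, and $X\in W$ implies $Y\in W$ for each statement. Hence $\mu$ sums to at least $c_0$ over $W$, so it is a cancellation. If $k$ statements are used, $\mu$ has at most $2k+2$ non-zero entries. Moreover, $\sum|\mu|$ is at most twice the length. □

**Lemma 3.** *A record sequence has no cancellation, and is therefore $\ell$-free for every $\ell$.*

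**Proof.** Suppose that $\mu$ is a cancellation, and let $A$ be the last profile with $\mu(A)\ne0$. Let it be above its predecessors on attribute $i$ and below them on attribute $j$. The functions $\mathbf 1[x_i\ge A_i]$ and $-\mathbf 1[x_j\le A_j]$ belong to $\mathscr U$. They give $\mu(A)\ge0$ and $\mu(A)\le0$, a contradiction. □

The next lemma imposes an inequality between two increments without creating a small cancellation. It uses Fibonacci growth, which is familiar from finite measurement structures (Fishburn & Roberts, 1989).

**Lemma 4.** *Let $n\ge3$ and let $M$ be $\ell$-free. Let $I$ and $J$ be non-degenerate intervals on two different attributes among $1,2,3$, and let $u^*\in\mathscr U$ satisfy $u^*(I)>u^*(J)$. Suppose that $[-H,H]$ contains $I$, $J$ and all evaluations in $M$. Then there are $4\ell-1$ statements on disjoint pairs of new profiles such that:*

*(a) the statements imply $u(I)\ge u(J)$;*

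*(b) the partial functions of $u^*$ can be changed outside $[-H,H]$, staying non-decreasing, so that the statements hold strictly and the new pairs lie one above another and above all of $M$ in value;*

*(c) $M$ together with the new profiles is $\ell$-free.*

**Proof.** For $h\in\mathbb Z$, call $[(3h-1)H,(3h+1)H]$ *zone $h$*. Put $F_0=I$ and $\bar F_0=J$. For $s=1,\dots,\ell$, let $F_s$ be zone $2^s$ on the attribute that follows that of $F_{s-1}$ in the cycle $1,2,3$. Define $\bar F_s$ from $\bar F_{s-1}$ in the same way, using zone $2^{\ell+s}$.

The interval $F_1$ has a single *part* $F_1^1=F_1$. For $s\ge2$, cut $F_s$ at its midpoint into parts $F_s^1$ and $F_s^2$. Do the same for the barred intervals. We impose the $4\ell-1$ inequalities
$$u(F_{s-k})\ge u(F_s^k),\qquad u(\bar F_s^k)\ge u(\bar F_{s-k}),\qquad u(F_\ell)\ge u(\bar F_\ell),\tag{10}$$
where $(s,k)$ ranges over the parts.

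Each has the form $u(V)\ge u(V')$, with $V$ and $V'$ on two different attributes among $1,2,3$, say in zones $h$ and $h'$. We express it as $X\succsim Y$, where $X$ has evaluations $\max V$ and $\min V'$, and $Y$ has $\min V$ and $\max V'$. Both have evaluation $-3H(h+h')$ on the remaining one of the first three attributes, and 0 on any others.

The sums $h+h'$ are positive and distinct, by uniqueness of binary expansions. Each new pair therefore has a negative zone of its own. Also, the zone numbers of every profile, old or new, sum to zero. This gives the following freedom.

(∗) *A function in $\mathscr U$ can be redefined outside zone 0, remaining in $\mathscr U$, so that the parts have any prescribed non-negative increments and the profile $Y$ of each new pair has any prescribed value.*

To see this, define the partial functions separately on each zone in use, non-decreasing within the zone. Choose the values in the negative zones last, to obtain the prescribed values of the profiles $Y$. Then add $Kh$ on zone $h$ of every attribute. This changes neither the increments within zones nor the value of any of the profiles. For large $K$, the partial functions are non-decreasing across the zones in use and extend to $\mathbb R$.

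(a) Let $f_0=f_1=1$ and $f_s=f_{s-1}+f_{s-2}$. By induction, (10) gives $u(F_s)\le f_su(I)$ and $u(\bar F_s)\ge f_su(J)$. Its last inequality then gives $u(I)\ge u(J)$.

(b) Take $0<\theta<1$. Recursively give $F_s^k$ the increment $\theta u^*(F_{s-k})$, and give $\bar F_s^k$ the increment $u^*(\bar F_{s-k})+1-\theta$. Since $u^*(I)>0$, the first two families in (10) hold strictly. As $\theta\to1$, the two sides of the last inequality tend to $f_\ell u^*(I)>f_\ell u^*(J)$. Fix $\theta$ close to 1 and position the pairs by (∗).

(c) Let $\mu$ be a cancellation on the enlarged set, and let $\mu_0$ be its restriction to $M$. By (∗), the two values of any one new pair can be shifted together by an arbitrary amount. Hence $\mu(X)=-\mu(Y)$ on each new pair, and
$$\mu(u)=\mu_0(u)+\sum_{s,k}\lambda_s^k[u(F_s^k)-u(F_{s-k})]+\sum_{s,k}\bar\lambda_s^k[u(\bar F_s^k)-u(\bar F_{s-k})]+\lambda[u(\bar F_\ell)-u(F_\ell)].$$
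Each coefficient equals, up to sign, the value of $\mu$ on the corresponding pair.

Put $\Lambda_s=\lambda^1_{s+1}+\lambda^2_{s+2}$ for $0\le s<\ell$, where $\lambda^2_{\ell+1}=0$, and put $\Lambda_\ell=\lambda$. Define $\bar\Lambda_s$ likewise, with $\bar\Lambda_\ell=-\lambda$. The total coefficient of $u(F_s^k)$ in $\mu(u)$ is $\lambda_s^k-\Lambda_s$, and similarly for the barred parts. By (∗), we may let any one of these increments grow without bound, or set all of them to zero. Therefore
$$\lambda_s^k\ge\Lambda_s,\qquad\bar\lambda_s^k\ge\bar\Lambda_s,\qquad\mu_0(u)\ge\Lambda_0u(I)+\bar\Lambda_0u(J),\quad\forall u\in\mathscr U.\tag{11}$$

Suppose first that $\lambda\ge1$. Downward induction in (11) gives $\Lambda_s\ge f_{\ell-s}$, and all $2\ell-1$ coefficients $\lambda_s^k$ are positive. Together with $\lambda$, they account for $4\ell$ non-zero entries of $\mu$. Moreover,
$$\sum_A|\mu(A)|\ge2\sum_{s=0}^\ell\Lambda_s\ge2(f_\ell+f_{\ell-1})=2f_{\ell+1}\ge2\varphi^\ell.$$
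If $\lambda\le-1$, the same argument applies to the barred coefficients.

Suppose now that $\lambda=0$. Downward induction shows that all coefficients are non-negative, so $\mu_0(u)\ge0$ for all $u$. If $\mu_0\ne0$, it is a cancellation on $M$ and $\mu$ inherits both bounds. If $\mu_0=0$, a strictly increasing $u$ in (11) gives $\Lambda_0=\bar\Lambda_0=0$. Since $\Lambda_s\ge\lambda^1_{s+1}\ge\Lambda_{s+1}$, all $\Lambda_s$ vanish, and so do all $\lambda_s^k$. The same holds for the barred coefficients, which contradicts $\mu\ne0$. □

**Theorem 2.** *Let $n\ge3$, $\ell\ge1$ and $1\le m\le G_n(p)$. There is an $\ell$-free set $M$ with $m\le|M|\le m+2p+24\ell$ that is ranked by at most $p+24\ell-4$ internal statements.*

**Proof.** We keep the notation of Theorem 1. We build $M$ together with a function $u^*$ that satisfies every statement strictly and orders $M$ without ties. It then suffices to infer the preference between each two neighbours in this order.

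*Step 1: the first $m$ alternatives.* Let $a^1,\dots,a^m$ be the first $m$ elements of $C$ in lexicographic order, and define $A^1,\dots,A^m$ by (5). Add $\frac14\mathbf 1[x_2\ge0]$ to the function (8). Then $u^*(Z_2)>u^*(Z_1)=0$, and the left side of (7) is at least $\frac34$ for $u^*$. By (6), $u^*(A^1)<\dots<u^*(A^m)$.

State $A^r\succsim A^{r-1}$ whenever $a^r_1\ne a^{r-1}_1$. This takes at most $p_1$ statements. We claim that the preferences between the remaining neighbours follow from
$$u(D_{i,t})\ge\sum_{j\ne1,i}u(J_{ij})\qquad(i\ge2,\ 1\le t\le p_i),\tag{12}$$
$$u(Z_2)\ge u(Z_1).\tag{13}$$

Let $a^{r-1}$ and $a^r$ first differ at index $i\ge2$. If $z(a^r)\ne1$, the claim follows from (6) and (12). This covers $i=2$, since the successor of $a^{r-1}$ in $C$ is then $(a_1^r,a_2^r,0,\dots,0)$, with $z(a^r)=n$. If $z(a^r)=1$ and $i\ge3$, the sum in (12) contains $u(Z_2)$. By (13), this term covers the term $u(Z_1)$ in (6).

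*Step 2: one statement for each inequality in (12).* Divide the pairs $(X^{i,t},Y^{i,t})$ with $i\ge2$ into two groups:

- for those with $i\ge3$, put $d=2$ and $J=Z_2$;
- for those with $i=2$, put $d=3$ and $J=R_3$.

In both groups, $i\notin\{1,d\}$ and $J=J_{id}$. We treat each non-empty group in turn.

List its pairs as $(X^1,Y^1),\dots,(X^q,Y^q)$, by decreasing $i$ and then by increasing $t$. By their definition, $Y^{s+1}\ge X^s$ on every attribute. Let $H$ exceed the absolute values of all evaluations and interval endpoints used so far. Replace the evaluations on attributes 1 and $d$ by
$$(X^s_1,X^s_d)=(H+s,\,-H-s),\qquad(Y^s_1,Y^s_d)=(H+q+s,\,-H-q-s).$$
Add the modified profiles to $M$. In the order $X^1,\dots,X^q,Y^1,\dots,Y^q$, they continue the record sequence. State $X^s\succsim Y^s$ for all $s$, and state that $Y^1$ is preferred to the best earlier alternative.

Let $E=[H+q,H+q+1]$ on attribute 1, and let $L=[-H-2q,\max J]$ on attribute $d$. Suppose that
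$$u(E)\ge u(L).\tag{14}$$
Then $u(Y^{s+1})-u(X^s)\ge u(E)-u(L)\ge0$. Hence the new alternatives are ordered as $Y^1,X^1,Y^2,\dots,X^q$ from worst to best. Furthermore, the intervals $[Y^s_d,X^s_d]$ and $J$ are disjoint and contained in $L$, so
$$0\le u(X^s)-u(Y^s)\le u(D_{i,t})-\sum_{j\ne1,d,i}u(J_{ij})-u(E)+u(L)-u(J).$$
With (14), this gives (12) for the group.

To update $u^*$, set $u_1^*$ equal to $K$ on $(H,H+q]$ and to $K+u^*(J)+\frac14$ above $H+q$. Since $u^*_d$ is constant on the negative numbers, $u^*(L)=u^*(J)$. Thus (14) holds strictly, and $u^*(X^s)-u^*(Y^s)\ge\frac34-\frac14>0$. For large $K$, the function $u_1^*$ is non-decreasing and the new alternatives lie above all earlier ones.

This step uses at most $p-p_1+2$ statements and adds at most $2p$ alternatives. By Lemma 3, the set constructed so far is $\ell$-free.

*Step 3: the remaining inequalities.* We still have to enforce (13) and at most two instances of (14). Each compares intervals on different attributes among $1,2,3$, and each holds strictly for $u^*$. Apply Lemma 4 to them in turn, always taking $H$ large enough to contain all earlier evaluations and intervals. For each new pair, also state that its worse member is preferred to the alternative immediately below it under $u^*$.

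Each application adds $8\ell-2$ alternatives and $8\ell-2$ statements, and keeps the set $\ell$-free. All preferences between neighbours are now inferred, and $u^*$ excludes their reverses. The number of statements is at most
$$p_1+(p-p_1+2)+3(8\ell-2)=p+24\ell-4.\qquad\square$$

**Corollary 1.** *For $n\ge2$ and $m\ge1$, let $\sigma_n(m)$ be the least number of internal statements that rank some set of at least $m$ Pareto-optimal alternatives on $n$ attributes. Then*
$$g_n(m)\le\sigma_n(m)\le g_n(m)+20.$$

**Proof.** An internal set of statements that ranks $M$ is strict, so Theorem 1 gives the lower bound. For $n\ge3$, apply Theorem 2 with $\ell=1$ and $p=g_n(m)$. For $n=2$, we have $g_2(m)=m-1$, and it suffices to state the preferences between neighbours in the order of attribute 1. □

Larger values of $\ell$ show what simple conditions can miss. Consider a procedure that starts from internal statements and repeatedly adds preferences between members of $M$. Each addition is justified by transitivity, or by a certificate based on the preferences already known.

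**Corollary 2.** *Fix $n\ge3$ and $k,\gamma\ge1$. For arbitrarily large $m$, there are $m$ Pareto-optimal alternatives that are ranked by $g_n(m)+O(\log m)$ internal statements and have the following property. If each certificate used by such a procedure involves at most $k$ statements or has length at most $m^\gamma$, then the procedure needs at least $m-1$ statements to rank them, however these are chosen.*

**Proof.** For large $m_0$, apply Theorem 2 to $m_0$ with $p=g_n(m_0)<m_0$ and $\ell=\lceil(\gamma+1)\log_\varphi m_0\rceil$. Then $m=|M|$ lies between $m_0$ and $4m_0$, and we have $p\le g_n(m)$, $2\ell-1>k$ and $\varphi^\ell>m^\gamma$. By Lemma 2 and induction, the procedure never leaves the transitive closure of its initial statements. That closure is complete only if the statements connect all $m$ alternatives. □

The corollary also covers conditions that sum any number of distinct statements with a common weight, since their certificates can be taken short. Testing such a sum on unit steps shows that the least admissible weight is $1/c_0$, for an integer $c_0$ no larger than the number of statements summed. The resulting length is below $2m^2$.

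## 4. Discussion

Theorem 1 limits every improvement of the conditions of Spliet and Tervonen (2014). It applies to the full LP, to every Pareto-optimal set, and to strict statements chosen with complete knowledge of the DM. Table 1 gives some values.

**Table 1.** The largest number $G_n(p)$ of Pareto-optimal alternatives ranked by a strict set of $p$ statements on arbitrary profiles.

| $p$ | $n=2$ | $n=3$ | $n=4$ | $n=5$ |
|---:|---:|---:|---:|---:|
| 5 | 6 | 14 | 22 | 31 |
| 10 | 11 | 44 | 108 | 211 |
| 20 | 21 | 154 | 671 | 2101 |
| 40 | 41 | 574 | 4641 | 26281 |

Below this limit, there is considerable room for improvement. With two attributes, no complete ranking is obtained more cheaply than by transitivity. With three, there are problems that the LP ranks from $\sqrt{3m}+O(\log m)$ statements, while single statement inference with transitivity needs $m-1$. The same holds for all the extensions covered by Corollary 2. By Theorem 1, this gap is the largest possible up to the logarithmic term. Corollary 2 concerns procedures whose intermediate conclusions compare members of $M$, and its proof does not use the particular form of Spliet and Tervonen's multiple statement conditions.

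Our examples are designed, and they say nothing about how often such inferences occur in random or practical problems. They are therefore consistent with the published experiments. We do not know the best constant in Corollary 1, or whether the factor two in Remark 1 can be removed.
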